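# Limits on detecting racial disparities in arrest from unlinked police and victimization data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a crime ends in arrest is the product of a reporting probability, measured by victimization surveys, and an arrest probability among reported crimes, measured by police records. Fogliato et al. (2023) combine the two sources through logistic models of fixed dimension. We determine how far those models can be relaxed. We assume $m$ independent survey records, $n$ independent police records, $K$ categorical crime profiles, and reporting probabilities that carry over from one source to the other. We find, up to constants, the smallest average absolute racial disparity that any test can detect. When $m=n$, detecting a small fixed disparity takes order $K^{14/15}$ records, against the known $K^{6/7}$ for linked data. For roughly balanced cells with probabilities bounded below, we also find the sharp rate when the police record covariates that the survey lacks. Under bounded covariate shift and $n\ge m$, the minimax error for a common log odds ratio is $m^{-1/2}+K^{1/2}/m+K^{3/2}/(mn)$, capped at a constant. The overall arrest rate cannot be estimated consistently once $K\ge m^{1+b}$ for a fixed $b>0$, however large $n$ is.

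## 1. Introduction

Whether similar crimes are equally likely to end in arrest for black and white offenders is a basic question about policing. Police records cannot settle it, because they omit the crimes that were never reported. Victimization surveys cover those crimes, but they are small and cannot be linked to police files.

Fogliato et al. (2023) address this with a two-step method. They fit a logistic model for reporting on the National Crime Victimization Survey (NCVS), and use it to correct a logistic model for arrest on the National Incident Based Reporting System (NIBRS). They prove asymptotic normality in fixed dimension and find mostly small race coefficients. Their diagnostics also show that the arrest model is misspecified and that the sign of the disparity changes with the characteristics of the crime. A small coefficient could therefore hide large disparities that cancel. They suggest more flexible models as future work.

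We ask how much flexibility the two sources can support. Both probabilities are allowed to vary freely over $K$ crime profiles, most of which may appear rarely or never in the survey. We obtain four results.

1. We find the minimax rate for detecting disparities of either sign, for all $K$ and all $n\ge m$. With bounded covariate shift, a small fixed disparity is detectable up to order $\min(m^{4/3},m^{2/7}n^{11/14})$ profiles and no further.
2. We find the rate when the police split each profile into $J$ cells that the survey does not record, such as agencies, assuming balanced cells and probabilities bounded below. It is a sum of a survey term and a police term, multiplied by $1+K/(m+n/\sqrt J)$.
3. With bounded shift, $n\ge m$ and a common odds ratio, the race coefficient can be estimated consistently exactly when $K\ll\min(m^2,(mn)^{2/3})$.
4. The overall reporting and arrest rates cannot be estimated consistently when $K\ge m^{1+b}$.

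Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 give the procedures and the results. Sections 6 and 7 cover limitations and implications. All proofs are in the Appendix.

## 2. Related work

Correcting arrest rates with victimization data goes back to Blumstein and Cohen (1979). We adopt the incident-level framework of Fogliato et al. (2023). The efficiency theory of data fusion (Li and Luedtke, 2023) treats related problems at a fixed data distribution, which excludes the sparse profiles studied here.

The closest mathematical work is Canonne et al. (2018). If one file recorded race, profile and final arrest outcome, our testing problem would be theirs: conditional independence of two binary variables over $K$ strata. They show that its sample complexity at total variation distance $\varepsilon$ is of order
$$\max\{K^{1/2}\varepsilon^{-2},\ \min(K^{7/8}\varepsilon^{-1},K^{6/7}\varepsilon^{-8/7})\}.$$
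Neykov et al. (2021) treat smooth continuous covariates. Both papers use a single sample.

From Canonne et al. we borrow stratum-wise U-statistics and the device of hiding moment-matched light strata among heavy ones. Using the larger of two samples to discount heavy cells is an idea from closeness testing (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). We also use the random-sign construction of Paninski (2008) and Poisson moment matching as in Wu and Yang (2016).

The new difficulty is that our null hypothesis couples two files of different sizes and resolutions. The priors must agree on mixed moments of arbitrarily high degree in the larger file. They must also prevent information from accumulating across the police cells that share a survey profile. Lemma 2 achieves both.

For one sample of size $m$, Zeng et al. (2024) obtain squared error $1/m+K/m^2$ for a homogeneous treatment effect. They also show that average effects require $K=o(m\log m)$. Theorems 3 and 4 are two-file counterparts. Our estimator is the matched-pair estimator of Mantel and Haenszel (1959), applied to pairs assembled from both files.

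## 3. Data and assumptions

An offense has an offender's race $g\in\{0,1\}$, a profile $k\in\{1,\dots,K\}$, and a further characteristic $l\in\{1,\dots,J\}$ that only the police record. The indicators $R$ and $A$ denote reporting and arrest, with $A\le R$. We observe two independent files.

- The **survey** has $m$ i.i.d. records $(g,k,R)$. The pair $(g,k)$ has probability $p^v_{gk}$, and $\pi_{gk}=P(R=1\mid g,k)$.
- The **police file** has $n$ i.i.d. records $(g,k,l,A)$ of reported offenses. The triple $(g,k,l)$ has probability $p_{gkl}$, and $\alpha_{gkl}=P(A=1\mid g,k,l,R=1)$.

All of these probabilities are unknown. We keep Assumptions A.2 and A.3 of Fogliato et al.: given $(g,k)$, reporting does not depend on $l$ and has the same probability in both populations. The likelihood of arrest per crime committed, and its racial gap, are then
$$q_{gkl}=\pi_{gk}\alpha_{gkl},\qquad \Delta_{kl}=q_{1kl}-q_{0kl}.$$
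When $J=1$ we drop $l$ and put $p_k=\min(p^v_{0k},p^v_{1k},p_{0k},p_{1k})$.

Fix $M>1$ and $\eta\in(0,1/4)$. Each result states which of the following conditions it uses.

**B.1** (Bounded shift.) $J=1$, and for each $k$ the four numbers $p^v_{gk},p_{gk}$ are at most $Mp_k$.

**B.2** (Balance.) All $2Kp^v_{gk}$ and $2KJp_{gkl}$ lie in $[1/M,M]$, and all $\pi_{gk},\alpha_{gkl}\ge\eta$.

**B.3** (Common odds ratio.) $J=1$, all $q_{gk}\in[\eta,1-\eta]$, and $\operatorname{logit}q_{1k}-\operatorname{logit}q_{0k}=\theta$ for every $k$.

We measure disparity by
$$\delta=\sum_kp_k|\Delta_k|\quad(J=1),\qquad\text{or}\qquad\bar\delta=\frac1{KJ}\sum_{k,l}|\Delta_{kl}|.$$
Offenses occur in proportion to $p_{gkl}/\pi_{gk}$. So the mean of $|\Delta|$ over all crimes committed is within constant factors of $\delta$ under B.1 with $\pi\ge\eta$, and of $\bar\delta$ under B.2.

The *critical radius* $\varepsilon^*$ of a class of models is the infimum of those $\varepsilon$ for which some test rejects with probability at most $0.1$ whenever the disparity is zero, and at least $0.9$ whenever it is at least $\varepsilon$. The *minimax error* of a parameter is the infimum of those $\varepsilon$ for which some estimator is within $\varepsilon$ with probability at least $0.9$ throughout the class.

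We write $\wedge,\vee$ for minimum and maximum. The constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $M$ and $\eta$, and in Theorem 4 also on $b$.

## 4. Methods

Each procedure uses at most four disjoint subsamples of each file. Their sizes are independent Poisson variables with mean $c_0m$ for the survey and $c_0n$ for the police, where $c_0=1/800$. By Markov's inequality, the probability that a file runs out is at most $0.01$. In that case we do not reject, or we return the estimate $0$. We may therefore analyze independent Poisson cell counts.

### 4.1. Synthetic pairs

Let $J=1$ and take one subsample from each file. Multiplying a survey outcome $R$ by a police outcome $A$ with the same $(g,k)$ gives a Bernoulli$(q_{gk})$ variable.

Let $L_k$ be the smallest of the four race-by-file counts in profile $k$. Without reusing records, form $L_k$ such products for each race and subtract them in pairs. Given the counts, the differences $D_{k1},\dots,D_{kL_k}\in\{-1,0,1\}$ are i.i.d. with mean $\Delta_k$.

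To estimate $\theta$, let $N_\pm$ count the differences equal to $\pm1$ over all profiles. Put $\hat\theta=\log\{(N_++1)/(N_-+1)\}$, truncated at $\pm2\log(1/\eta)$.

### 4.2. Testing when the files share their covariates

Put $U_k=(L_k-1)^{-1}\sum_{i\ne i'}D_{ki}D_{ki'}$ if $L_k\ge2$, and $U_k=0$ otherwise. Reject when
$$T:=\sum_kw_kU_k>\sqrt{10V},\qquad V:=4\sum_kw_k^2\,1\{L_k\ge2\}.$$
Without B.1 we take $w_k=1$. Under B.1 we count the records $B_k$ of profile $k$ in a second police subsample and take
$$w_k=1\vee\Big(\frac{n}{m(B_k+1)}\Big)^2 .$$
With either choice the test has level $0.1$, whatever the profile frequencies.

### 4.3. Testing with covariates recorded only by the police

Number the survey and the police file $j=1,2$, and put
$$J_1=1,\quad J_2=J,\quad\mu_1=\frac mK,\quad\mu_2=\frac n{KJ},\quad u_j=J_j(\mu_j\wedge\mu_j^2).$$
In a given cell, let $N_g$ count the records of race $g$, and let $N_{g1}$ count those among them with outcome $1$. For the survey cell, indexed by $l=0$, and for the police cells, define
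$$z_{k0}=\frac{(N_{01}N_1,\ N_{11}N_0)}{(c_0\mu_1)^2},\qquad z_{kl}=\frac{(N_{11}N_0,\ N_{01}N_1)}{(c_0\mu_2)^2}.$$
Their means are proportional to $(\pi_{0k},\pi_{1k})$ and $(\alpha_{1kl},\alpha_{0kl})$. There is no disparity exactly when these vectors are parallel within each profile.

As a reference direction take $\tilde z_k=z_{k0}$ if $u_1\ge u_2$, and $\tilde z_k=J^{-1}\sum_{l\ge1}z_{kl}$ otherwise. With superscripts marking the four subsamples, let
$$T_j=\sum_{(k,l)\text{ in file }j}\det(z^{(1)}_{kl},\tilde z^{(2)}_k)\det(z^{(3)}_{kl},\tilde z^{(4)}_k),\qquad\kappa_j=\frac{J_j}{u_j}\Big(1+\frac1{u_1+u_2}\Big).$$
Reject if $T_j>C\kappa_j\sqrt{KJ_j}$ for either $j$.

## 5. Results

### 5.1. Detecting disparities

**Theorem 1.** *Let $J=1$ and $n\ge m$, and measure disparity by $\delta$.*

*(a) Over models satisfying B.1,*
$$\varepsilon^*\asymp1\wedge\left(\frac{K^{1/4}}{m^{1/2}}+\frac{K^{3/4}}m+\frac{K^{7/8}(K\wedge n)^{1/16}}{m^{1/4}n^{3/4}}\right).$$
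*(b) Over all models,*
$$\varepsilon^*\asymp1\wedge\left(\frac{K^{1/4}}{m^{1/2}}+\frac{K^{3/4}(K\wedge m)^{1/8}}m+\frac{K^{7/8}(K\wedge m)^{1/16}}{(mn)^{1/2}}\right).$$

The first two terms in (b) are the rate of Canonne et al. for $m$ linked records. The third is the cost of having no linkage. For a small fixed disparity and $m=n$, it raises the required sample size from $K^{6/7}$ to $K^{14/15}$.

Additional police records help only up to a point. Under B.1, the rate stops improving by the time $n$ reaches $m^{4/3}$, and the number of profiles cannot exceed order $m^{4/3}$. Without B.1 the ceiling is $m^{7/6}$.

### 5.2. Covariates recorded only by the police

Let $\phi(d,N)=d^{1/4}/N^{1/2}+d^{3/4}/N$.

**Theorem 2.** *Measure disparity by $\bar\delta$. For all $K,J,m,n$, over models satisfying B.2,*
$$\varepsilon^*\asymp1\wedge\left[\big\{\phi(K,m)+\phi(KJ,n)\big\}\Big(1+\frac K{m+n/\sqrt J}\Big)\right].$$

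Each file contributes a term that depends only on its own size and resolution. The last factor is bounded exactly when $m\gtrsim K$ or $n\gtrsim K\sqrt J$. In particular, with a large enough police file, searching for disparities within agencies requires no larger a survey, up to constants, than ignoring agencies.

### 5.3. Estimating the race coefficient and the overall rates

**Theorem 3.** *Let $n\ge m$. Over models satisfying B.1 and B.3, the minimax error of $\theta$ is of order*
$$1\wedge\left(\frac1{m^{1/2}}+\frac{K^{1/2}}m+\frac{K^{3/2}}{mn}\right).$$

The parametric rate of the two-step method thus survives without any reporting model, and with a free intercept for every profile, exactly as long as $K\lesssim m$.

The other targets of Fogliato et al. include the reporting rate $\pi^*=(\sum_{g,k}p_{gk}/\pi_{gk})^{-1}$ and the arrest rate $q^*=\pi^*\sum_{g,k}p_{gk}\alpha_{gk}$.

**Theorem 4.** *Fix $b>0$. For all sufficiently large $m$, all $K\ge m^{1+b}$ and all $n$, the minimax errors of $\pi^*$ and $q^*$ over models satisfying B.1–B.3 are at least $c>0$.*

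For example, take $K=m^{5/4}$ and $n=m^{4/3}$. Under B.1, vanishingly small disparities can be detected, although the share of crimes that end in arrest cannot be estimated consistently.

## 6. Limitations

Our upper bounds assume independent records and equal survey weights, whereas the NCVS has a clustered, weighted design. We assume that reporting probabilities carry over between the populations and do not test this. Condition B.1 also requires the two races to have comparable frequencies within each profile. Theorem 2 requires balance, and Theorem 3 covers only $J=1$.

The rates are worst-case statements with unoptimized constants. We have not reanalyzed the data, and nothing here shows that the empirical conclusions of Fogliato et al. are wrong.

## 7. Discussion

Every model in our lower bounds has reporting and arrest probabilities $\pi,\alpha$ near $1/2$. Each one satisfies Assumptions A.1–A.4 of Fogliato et al. with indicator covariates. The bounds therefore limit how rich their two logistic models can be made, whichever estimator is used.

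Their single-offender data have $m=11{,}145$ and $n\approx3.3$ million, so $m^{4/3}\approx250{,}000$. Cross-classifying their categorical survey covariates nominally gives several hundred thousand profiles. Ignoring constants, the police file is already larger than the test of Theorem 1 can exploit, while a fully saturated analysis is at the edge of what the survey permits. Under the conditions of Theorem 2, the remaining use for a large police file is to resolve covariates that only the police record.

## Appendix: Details and proofs

### A. Upper bounds

For $J=1$, put $\rho_k=(1\wedge mp_k)^2(1\wedge np_k)^2$ and $\lambda_k=1\vee mp_k$.

**Lemma 1.** *Let $n\ge m$ and $h\in\{1,2\}$. There are independent indicators $\xi_k$ such that $\xi_k=1$ implies $L_k\ge h\vee c\lambda_k$, and*
$$c\rho_k^h\le E\xi_k\le\rho_k^h,\qquad1-E\xi_k\le C/\lambda_k.$$

*Proof.* Thin the two survey counts to mean $c_0mp_k$ and the two police counts to mean $c_0np_k$. Let $\xi_k$ indicate that all four are at least $h\vee(c_0mp_k/2)$. For $N\sim\mathrm{Poi}(x)$,
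$$c(1\wedge x)^h\le P\{N\ge h\vee(x/2)\}\le P(N\ge h)\le(1\wedge x)^h.$$
The first inequality is direct for $x\le8$ and follows from Chebyshev's inequality for $x>8$. Multiplying over the four counts gives the bounds on $E\xi_k$. The last claim follows from Chebyshev's inequality when $c_0mp_k\ge4$, and is trivial otherwise. ∎

**Proof of the upper bound in Theorem 1.** Write $D_{ki}=\Delta_k+e_i$. For $L_k\ge2$,
$$U_k=L_k\Delta_k^2+2\Delta_k\sum_ie_i+\frac1{L_k-1}\sum_{i\ne i'}e_ie_{i'}.$$
Given all counts, $T$ therefore has mean $S=\sum_kw_kL_k\Delta_k^21\{L_k\ge2\}$ and variance at most
$$V'=V+4\sum_kw_k^2L_k\Delta_k^21\{L_k\ge2\}.$$
If $\delta=0$, then $S=0$ and $V'=V$, so Chebyshev's inequality gives level $0.1$.

In case (a) put $H=K\wedge n$ and $\bar w_k=1\vee\big(n/\{m(1\vee np_k)\}\big)^2$. In case (b) put $H=K\wedge m$ and $\bar w_k=1$. Then $(\bar w_k\rho_k)^2$ is at most $1\wedge np_k$ in (a) and $1\wedge mp_k$ in (b). Hence $\sum_k(\bar w_k\rho_k)^2\le H$. Also $\bar w_k=\rho_k=1$ whenever $\lambda_k>1$. Define
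$$S^*=\sum_k\bar w_k\rho_k^2\lambda_k\Delta_k^2 .$$
We show that the power is at least $0.9$ when $S^*\ge C\sqrt H$.

*Variance.* In (b), $EV\le4\sum_k(1\wedge mp^v_{0k})\le4H$ and $V'=V+4S$.

In (a), $EB_k\asymp np_k$ and $w_k/\bar w_k\le1+\{np_k/(B_k+1)\}^2$. A Poisson variable satisfies $E(B_k+1)^{-4}\le24/(EB_k)^4$, so $Ew_k^2\lesssim\bar w_k^2$. By B.1, $P(L_k\ge2)\lesssim\rho_k^2$. Bounding $L_k$ by one survey count and using $E[N1\{N\ge2\}]\le x\wedge x^2$ gives $E[L_k1\{L_k\ge2\}]\lesssim\lambda_k\rho_k^2$. Thus $EV\lesssim H$ and $EV'\lesssim H+S^*$.

*Mean.* Take $\xi_k$ from Lemma 1 with $h=2$. In (a), multiply it by the independent indicator of $B_k\le2EB_k+1$. This event has probability at least $1/2$, fails with probability at most $C/\lambda_k$, and implies $w_k\ge c\bar w_k$. The bounds of Lemma 1 therefore persist.

In both cases $S\ge cS'$, where $S'=\sum_k\xi_k\bar w_k\lambda_k\Delta_k^2$. We have $ES'\ge cS^*$ and
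$$\operatorname{Var}S'\lesssim\sum_{\lambda_k=1}\bar w_k^2\rho_k^2+\sum_{\lambda_k>1}\lambda_k\Delta_k^4\le H+S^*.$$

Suppose $S^*/\sqrt H$ exceeds a large constant. With probability at least $0.95$ we then have $S\ge cS^*$, $V\le CH$ and $V'\le C(H+S)$. On this event, Chebyshev's inequality gives $T>\sqrt{10V}$ with conditional probability at least $0.99$.

*Conversion to $\delta$.* It remains to bound $\delta$ when $S^*\lesssim\sqrt H$. The coefficient of $\Delta_k^2$ in $S^*$ is as follows.

| | $p_k>1/m$ | $1/n<p_k\le1/m$ | $p_k\le1/n$ |
|---|---|---|---|
| (a) | $mp_k$ | $m^2p_k^2$ | $m^2n^6p_k^8$ |
| (b) | $mp_k$ | $m^4p_k^4$ | $m^4n^4p_k^8$ |

In the first range use $\sum p_k|\Delta_k|\le(\sum p_k\Delta_k^2)^{1/2}$. In the others use Hölder's inequality and $|\Delta_k|\le1$:
$$\sum p_k|\Delta_k|\le K^{1-1/d}\Big(\sum p_k^d\Delta_k^2\Big)^{1/d},\qquad d\in\{2,4,8\}.$$
Since $H\le K$, the three ranges contribute at most constant multiples of the three stated terms. Finally, $\varepsilon^*\le1$ trivially. ∎

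**Proof of the upper bound in Theorem 2.** Let bars denote means. By B.2, each $\bar z_{kl}$ and each $E\tilde z_k$ has norm of order one, and $|\det(\bar z_{kl},\bar z_{k0})|\asymp|\Delta_{kl}|$.

A product of two independent Poisson variables with means $O(\mu)$ has variance $O(\mu^2+\mu^3)$. So the coordinates of a vector from file $j$ have variance $O(J_j/u_j)$, and those of $\tilde z_k$ have variance $O(1/(u_1+u_2))$.

Fix $k$ and $j$. Let $W$ be the vector of the $J_j$ determinants $\det(z_{kl}^{(1)},\tilde z_k^{(2)})$, with covariance $\Sigma$. Conditioning on $\tilde z_k^{(2)}$ splits $\Sigma$ into a diagonal matrix with entries $O(\kappa_j)$ and a positive semidefinite matrix with trace $O(J_j/(u_1+u_2))$. Hence $\|\Sigma\|_{\mathrm{op}}\lesssim\kappa_j$. For an independent copy $W'$,
$$E\langle W,W'\rangle=\|EW\|^2,\qquad\operatorname{Var}\langle W,W'\rangle=2(EW)^\top\Sigma\,EW+\operatorname{tr}\Sigma^2 .$$
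Summing over the independent profiles gives
$$\operatorname{Var}T_j\lesssim\kappa_jET_j+KJ_j\kappa_j^2.$$
Under the null $ET_j=0$, so the test has level $0.1$ for large $C$. It has power $0.9$ once $ET_j\ge C'\kappa_j\sqrt{KJ_j}$ for some $j$.

For vectors in the plane, $\det(z,z')z''+\det(z',z'')z+\det(z'',z)z'=0$. Applying this to $\bar z_{kl}$, $\bar z_{k0}$ and $E\tilde z_k$ gives
$$\bar\delta^2\le\frac1{KJ}\sum_{k,l}\Delta_{kl}^2\lesssim\frac{ET_1}K+\frac{ET_2}{KJ}.$$
Thus $(\varepsilon^*)^2\lesssim\sum_j\kappa_j/\sqrt{KJ_j}$. This is the stated rate, because
$$\frac1{u_1\sqrt K}\asymp\phi(K,m)^2,\qquad\frac{\sqrt J}{u_2\sqrt K}\asymp\phi(KJ,n)^2,\qquad1+\frac1{u_1+u_2}\asymp\Big(1+\frac K{m+n/\sqrt J}\Big)^2.\tag{1}$$
∎

**Proof of the upper bound in Theorem 3.** Put $N^*=m(1\wedge m/K)(1\wedge n/K)^2$. The stated rate is of order $1\wedge(N^*)^{-1/2}$. Because $\hat\theta$ is truncated, we may assume that $N^*$ is large.

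By B.1, $\sum_kp_k\ge1/(2M)$, so the profiles with $p_k\ge1/(4MK)$ contribute at least $1/(4M)$ to this sum. The ratio $\lambda_k\rho_k/p_k=m(1\wedge mp_k)(1\wedge np_k)^2$ is nondecreasing in $p_k$. Hence $\sum_k\lambda_k\rho_k\gtrsim N^*$.

By Lemma 1 with $h=1$, the sum $\sum_k\xi_k\lambda_k$ has mean of order $\sum_k\lambda_k\rho_k$ and variance at most of that order. So there are at least $cN^*$ pairs with probability $0.99$.

Each difference is nonzero with probability at least $\eta$. Given which differences are nonzero, their signs are i.i.d. with odds $e^\theta$. Two further applications of Chebyshev's inequality give $N_++N_-\gtrsim N^*$ and $|\hat\theta-\theta|\lesssim(N^*)^{-1/2}$ with the required probability. ∎

### B. Priors with matching moments

Describe a cell by a vector $x=(x_{gy})_{g,y\in\{0,1\}}$ of unnormalized masses for race $g$ and outcome $y$. Put $f_g=x_{g0}+x_{g1}$, and define the *level* of the cell as
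$$\Gamma(x)=\frac{x_{11}/f_1}{x_{01}/f_0}.$$
In survey cells we interchange the two race labels. A survey cell $x$ and a police cell $y$ then give $q_1/q_0=\Gamma(y)/\Gamma(x)$.

Let $x^\circ=(\frac12,\frac12,\frac12,\frac12)$. Fix an open cube $\Omega\subset[\frac14,\frac34]^4$ centered at $x^\circ$. Take it so small that $f_g\in[M^{-1/4},M^{1/4}]$ and that every product of two success rates $x_{g1}/f_g$ lies in $[\eta,1-\eta]$. Write $\mathcal V_\gamma=\{x\in\Omega:\Gamma(x)=\gamma\}$.

Let $\Psi_t$ multiply $x_{11}$ by $e^t$ while fixing $f_0,f_1,x_{01}$. It multiplies the level by $e^t$. Put $\partial F(x)=\frac d{dt}F(\Psi_tx)|_{t=0}$. This operator preserves each space of homogeneous polynomials. We say that $F$ *vanishes to order one* on a set if $F=0$ there, and *to order two* if also $\partial F=0$ there.

Suppose a polynomial $F$ vanishes to order $h\in\{1,2\}$ on a nonempty $\mathcal V_\gamma$. We use two facts.

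**(F1)** *So does each homogeneous part of $F$.* Indeed, if $x\in\mathcal V_\gamma$, then $ax\in\mathcal V_\gamma$ for all $a$ near $1$.

**(F2)** *If $\deg F<2h$, then $F=0$.* By analyticity, the vanishing extends to the whole graph $x_{11}=\gamma x_{01}f_1/f_0$ over $x_{01},f_0,f_1>0$. If $h=2$, the full gradient vanishes on this graph, since $\partial$ is transversal to it. Fix $x_{01}$ and $f_1$. For every large $s$, the line $x_{11}+f_0=s$ meets the graph twice, so $F$ has $2h$ zeros on that line, counted with multiplicity. Hence $F$ vanishes on all these lines, and so on an open set.

We write $\Lambda(\varphi)$ for $\int\varphi\,d\Lambda$.

**Lemma 2.** *There are levels $\gamma_1=1,\gamma_2,\dots,\gamma_I$ and finitely supported laws $\Lambda_i$ on $\mathcal V_{\gamma_i}$, each with mean $x^\circ$, with the following property. For every small $t>0$ there are laws $\Lambda_i^t$ on $\Omega$ such that:*

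1. *$|\log(\Gamma/\gamma_i)|\ge t/2$ on the support of $\Lambda_i^t$;*
2. *$\Lambda_i^t$ and $\Lambda_i$ have the same moments up to degree $3$;*
3. *$\sum_i(\Lambda_i^t-\Lambda_i)(\varphi)\,\Lambda_i(\psi)=0$ for all polynomials with $\deg\varphi\le7$ and $\deg\psi\le3$;*
4. *their moments of degree $d$, raw or centered at $x^\circ$, differ by at most $t^2C^d$.*

*Proof. Step 1: laws with mean $x^\circ$.* The point $x^\circ\in\mathcal V_1$ is interior to the convex hull of $\mathcal V_1$. Otherwise $\mathcal V_1$ would lie on one side of its tangent plane at $x^\circ$, whereas $x_{11}=x_{01}f_1/f_0$ is a saddle for fixed $f_0$.

So $x^\circ$ is interior to the hull of a finite subset of $\mathcal V_1$. Applying $\Psi_{\log\gamma}$ to that subset shows that $x^\circ$ is interior to the hull of $\mathcal V_\gamma$ for all $\gamma$ in an open interval $\mathcal I\ni1$.

Call a finite subset of $\mathcal V_\gamma$ *rich* if every polynomial of degree at most $7$ that vanishes on it vanishes on $\mathcal V_\gamma$. Rich sets exist by finite dimensionality. Call a law *admissible* if it has mean $x^\circ$ and its support is a rich subset of some $\mathcal V_\gamma$ with $\gamma\in\mathcal I$. By the interior property, every finite subset of such a $\mathcal V_\gamma$ lies in the support of an admissible law.

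*Step 2: no low-degree polynomial detects a change of level.* Let $\mathcal P$ be the space of polynomials $\Phi(x,y)$ whose monomials have degree $4$ to $7$ in $x$ and degree $0$, $2$ or $3$ in $y$. Write $\Phi=\Phi_0+\Phi_2+\Phi_3$ accordingly, and put $\Phi_\Lambda(x)=\int\Phi(x,y)\Lambda(dy)$.

Suppose that, for every admissible $\Lambda$, the polynomial $\Phi_\Lambda$ vanishes to order two on the level set carrying $\Lambda$. We claim that $\Phi=0$.

Take $x,y\in\mathcal V_\gamma$ with $\gamma\in\mathcal I$, a number $a$ near $1$, and a small $e>0$. Choose an admissible law that charges $(a-e)y$, $ay$ and $(a+e)y$. Moving small equal masses from the outer points to the middle one preserves admissibility. So the second difference of $a\mapsto\Phi(x,ay)$ is zero, which says
$$2\Phi_2(x,y)+6a\Phi_3(x,y)=0.$$
The same holds for $\partial_x\Phi$.

Since $a$ is arbitrary, $\Phi_2$, $\Phi_3$ and their $\partial_x$-derivatives vanish on the hypersurface $\{\Gamma(x)=\Gamma(y)\in\mathcal I\}$. As $\partial_x$ is transversal to it, their full gradients vanish there too. Fact (F2), applied in $y$, gives $\Phi_2=\Phi_3=0$. Then $\Phi_0$ vanishes on every $\mathcal V_\gamma$ with $\gamma\in\mathcal I$, so $\Phi_0=0$.

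The space $\mathcal P$ has finite dimension, so finitely many admissible laws $\Lambda_1,\dots,\Lambda_I$ already force $\Phi=0$. We include one of level $1$ and list it first.

*Step 3: perturbation.* Let $\mathcal F$ be the space of tuples $(P_1,\dots,P_I,\Phi)$ with $\deg P_i\le3$ and $\Phi\in\mathcal P$. Put $F_i=P_i+\Phi_{\Lambda_i}$. Suppose every $F_i$ vanishes to order two on the support of $\Lambda_i$. By richness and (F1), both $P_i$ and $\Phi_{\Lambda_i}$ vanish to order two on $\mathcal V_{\gamma_i}$. By (F2) and Step 2, the tuple is zero.

For each atom $x$ of each $\Lambda_i$, change its weight by an amount $e_x$ and split it equally between $\Psi_{s_x+t}x$ and $\Psi_{s_x-t}x$. Call the resulting measures $\Lambda_i^{e,s,t}$. They define a linear functional on $\mathcal F$,
$$G(e,s,t):\ (P_1,\dots,P_I,\Phi)\mapsto\sum_i(\Lambda_i^{e,s,t}-\Lambda_i)(F_i).$$
By the previous paragraph, the derivative of $G$ in $(e,s)$ at the origin maps onto the dual of $\mathcal F$. Moreover, $G$ is smooth and $G(0,0,t)=O(t^2)$. The implicit function theorem gives $(e,s)=O(t^2)$ with $G(e,s,t)=0$. Let $\Lambda_i^t$ be the corresponding measures. Their weights are positive for small $t$.

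Varying the $P_i$ gives total mass one and property 2. Varying $\Phi$ gives property 3; linear $\psi$ reduce to constants because all the means equal $x^\circ$. Property 1 holds because $s=O(t^2)$. Property 4 follows from a second-order Taylor expansion, in which the terms in $\pm t$ cancel. ∎

**Lemma 3.** *For small $\theta\ge0$ there are finitely supported laws $\nu_\theta$ of a survey cell $x$ and a police cell $y$ in $\Omega$ under which the log odds ratio of $q$ equals $\theta$. The law of $y$, the conditional mean of $x$ given $y$, and all moments of total degree at most $3$ do not depend on $\theta$. The atoms and weights of $\nu_\theta$ are within $O(\theta)$ of those of $\nu_0$.*

*Proof.* Consider polynomials $\Phi(x,y)$ whose monomials have degree $2$ or $3$ in $x$ and at most $1$ in $y$. If $\Phi$ vanishes whenever $\Gamma(x)=\Gamma(y)$, then $\Phi=0$ by (F2) in $y$.

By finite dimensionality, (F1) and (F2), there are finitely many distinct points $y_i$ and rich sets $S_i\subset\mathcal V_{\Gamma(y_i)}$ with the following property. If the $P_i$ are affine and $P_i(x)+\Phi(x,y_i)=0$ for all $i$ and all $x\in S_i$, then every $P_i$ and $\Phi$ are zero. Equivalently, the evaluations at the pairs $(x,y_i)$ span the dual of the space of tuples $((P_i),\Phi)$.

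Let $\nu_0$ be uniform on these pairs. Move each $x$ by some $\Psi_s$, with $s=O(\theta)$, so that the log odds ratio becomes $\theta$. The evaluations still span the dual, uniformly for small $\theta$. So an $O(\theta)$ change of weights restores the integral of every function $P_i(x)+\Phi(x,y_i)$. These integrals include all the quantities in the statement. ∎

**Lemma 4.** *Let $r\in\{1,2\}$ and let $h\ge1$ be a fixed integer. Let $\nu,\nu'$ be laws on $\Omega^r$ whose moments of degrees $(d_1,\dots,d_r)$ differ by at most $\zeta C^{\sum d_j}$, and agree unless $d_1\ge2h$ and $\sum_jd_j\ge2hr$. Let $0<a_j\le b_j\le1$, and suppose $\tau_j=a_j^2/b_j$ satisfies $\tau_1\le\tau_r$.*

*Let $Q,Q'$ be the mixtures under $\nu,\nu'$ of independent Poisson counts with mean vectors $a_jx_j$. Let $Q^\circ$ be any such mixture over $\Omega^r$ with $b_j$ in place of $a_j$. Then*
$$\sum_\iota\frac{\{Q'(\iota)-Q(\iota)\}^2}{Q^\circ(\iota)}\lesssim\zeta^2\prod_j\tau_j^{2h}.$$

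*Proof.* For a multi-index $\iota$ with block degrees $d_j$, write $a^\iota=\prod_ja_j^{d_j}$, and let $\mathfrak m_\iota$ be the difference of the corresponding moments. Expanding the exponential in the Poisson probabilities gives
$$Q'(\iota)-Q(\iota)=\frac{a^\iota}{\iota!}\sum_{\iota'}\frac{(-a)^{\iota'}}{\iota'!}\mathfrak m_{\iota+\iota'}.$$
Also $Q^\circ(\iota)\ge c^{|\iota|+1}b^\iota/\iota!$ and $a_j\le\sqrt{\tau_j}$. Therefore
$$\frac{|Q'(\iota)-Q(\iota)|}{\sqrt{Q^\circ(\iota)}}\le\frac{C^{|\iota|+1}}{\sqrt{\iota!}}\sum_{\iota'}\frac{\sqrt{\tau^{\iota+\iota'}}\,|\mathfrak m_{\iota+\iota'}|}{\iota'!}.$$
Whenever $\mathfrak m_{\iota+\iota'}\ne0$, the ordering $\tau_1\le\tau_r\le1$ gives $\tau^{\iota+\iota'}\le\prod_j\tau_j^{2h}$. So the right side is at most $\zeta C^{|\iota|+1}\prod_j\tau_j^h/\sqrt{\iota!}$. Square and sum over $\iota$. ∎

### C. Lower bounds

**Reduction to Poisson counts.** We assign unnormalized masses whose total in each file is at least one. Dividing by the totals gives a model with the same $\pi$ and $\alpha$.

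Suppose we observe independent Poisson counts whose means are these masses times $m'=400m$ in the survey and $n'=400n$ in the police file. Listed in random order, the points are i.i.d. records. There are at least $m$ and $n$ of them, except with probability at most $0.01$.

It therefore suffices to give two priors, each putting probability at least $0.9$ on its hypothesis, whose count laws are within $0.1$ in total variation. For priors built from independent blocks, this holds when the blockwise $\chi^2$-divergences sum to at most $0.01$. Estimation bounds follow in the same way, since an accurate estimator yields a test.

**Random signs.** Take uniform masses and set all success rates to $1/2$. Consider a file with $d$ cells and $N$ records. Change the rate of one race in cell $i$ to $1/2+ts_i$, with independent random signs $s_i$. Then
$$1+\chi^2=E\Big(1+\frac{2t^2}d\sum_is_is_i'\Big)^N\le\exp(2N^2t^4/d).$$
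Every $|\Delta|$ equals $t/2$, so in each of our testing problems
$$\varepsilon^*\gtrsim1\wedge d^{1/4}/N^{1/2}.\tag{2}$$

**Proof of the lower bound in Theorem 1.** Inequality (2) gives the first term. That term dominates when $K$ is bounded, so let $K$ exceed a large constant. Fix a small constant $t$ in Lemma 2.

Give one profile the mass vector $x^\circ$ in both files. Each other profile is independently a *decoy* with probability $\omega\le1/2$, and then has masses $\beta_1x^\circ$ in the survey and $\beta_2x^\circ$ in the police file. Otherwise it has masses $ax$ and $ay$, drawn in one of two ways.

- If $r=1$, set $y=x^\circ$. Draw $x$ from $\Lambda_1$ under the null and from $\Lambda_1^t$ under the alternative.
- If $r=2$, draw $i$ uniformly and $y$ from $\Lambda_i$. Given $i$, independently draw $x$ from $\Lambda_i$ under the null and from $\Lambda_i^t$ under the alternative.

When $r=1$ we take $\beta_2=a$, so that the police counts carry no information.

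Properties 2 and 3 of Lemma 2 give the moment condition of Lemma 4 with $h=2$. We apply that lemma with $(a_1,a_2)=(m'a,n'a)$ and $(b_1,b_2)=(m'\beta_1,n'\beta_2)$, taking $Q^\circ$ to be the decoy law. The null law of a profile is at least $\omega Q^\circ$. So the divergences sum to at most $CK\omega^{-1}\prod_{j\le r}\tau_j^4$. We use four choices.

| Term | $r$ | $\omega$ | $(\beta_1,\beta_2)$ | Order of the bound |
|---|---|---|---|---|
| $e_1$: second in (a) | 1 | $1/2$ | $(a,a)$ | $K(ma)^4$ |
| $e_2$: third in (a) | 2 | $(K\wedge n)/(2K)$ | $(1/n',1/n')$ | $K^2(mn^3a^4)^4/(K\wedge n)$ |
| $e_3$: second in (b) | 1 | $(K\wedge m)/(2K)$ | $(1/m',a)$ | $K^2(ma)^8/(K\wedge m)$ |
| $e_4$: third in (b) | 2 | $(K\wedge m)/(2K)$ | $(1/m',1/n')$ | $K^2(mna^2)^8/(K\wedge m)$ |

In each row, taking $a=c(1\wedge e_i)/K$ with $c$ small makes the sum at most $0.01$.

We must check that $a_j\le b_j\le1$. In rows 1 and 3 this follows from $me_i/K\le1$. Row 2 is needed only when $e_2\ge e_1$, and row 4 only when $e_4\ge e_3$. In those cases the relations
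$$(e_2/K)^4\le\frac{e_1/K}{n^3},\qquad(e_4/K)^2=\frac{e_3/K}n$$
give $ne_i/K\le1$, which suffices. The ordering $\tau_1\le\tau_2$ follows from $m\le n$.

In rows 1 and 2, the four unnormalized masses of a profile are within a factor $M^{1/2}$ of one another, and so are the two file totals. Thus B.1 holds.

Under the null, $\delta=0$. Under the alternative, the expected file totals are bounded, because $K\omega\beta_j\le1$ and $Ka\le1$. So with probability at least $0.9$, both totals are at most $C$ and at least $K/4$ of the random profiles are not decoys. Each of these has $p_k\gtrsim a$ and $|\Delta_k|\gtrsim1$. Hence $\delta\gtrsim Ka\asymp1\wedge e_i$. ∎

**Proof of the lower bound in Theorem 2.** Give the cells of file $j$ masses $x/(KJ_j)$ with $x\in\Omega$. Then B.2 holds. Put $\mu'_j=400\mu_j$ and $\sigma=\mu_1'^2+J\mu_2'^2$, so that $1\wedge\sigma\asymp1\wedge(u_1+u_2)$.

By (1), it suffices to show for each $j$ that $\varepsilon^*\gtrsim t$ whenever $t\le c$ and
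$$t^4KJ_j(\mu_j^2\wedge\mu_j^4)(1\wedge\sigma)^2\le c.\tag{3}$$

If $\mu_j'>1$, this follows from (2).

If $\mu_j'\le1$, fix the cells of the other file at $x^\circ$. Draw the cells of file $j$ independently from $\Lambda_1$ under the null and from $\Lambda_1^t$ under the alternative. Then $\bar\delta=0$ or $\bar\delta\gtrsim t$, respectively. Lemma 4, with $r=1$, $h=2$, $\zeta=t^2$ and $Q^\circ=Q$, bounds the sum of divergences by $Ct^4KJ_j\mu_j^4$. This settles the case $\sigma>1$. It also settles the case where $\sigma\le1$ and $K$ is bounded, since $t$ may then be a small constant.

Now let $\sigma\le1$ and let $K$ be large. Independently in each profile, with probability $1/2$ set all $J+1$ cells to $x^\circ$, and call the resulting count law $Q^\circ$. Otherwise draw $i$ uniformly and then draw all cells independently from $\Lambda_i$. Under the alternative, use $\Lambda_i^t$ instead for the cells of file $j$. Call the count laws of this second branch $Q$ and $Q'$. Then $\bar\delta=0$ under the null, and $\bar\delta\gtrsim t$ with probability at least $0.9$ under the alternative.

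Let $\mu'_{(l)}$ be the value of $\mu'$ for the file containing cell $l\in\{0,\dots,J\}$. The likelihood ratios of two configurations $(x_l)$ and $(x_l')$ have inner product
$$\exp\Big\{2\sum_l\mu'_{(l)}\langle x_l-x^\circ,x'_l-x^\circ\rangle\Big\}$$
in $L^2(Q^\circ)$. Expanding the exponential gives
$$\sum\frac{(Q'-Q)^2}{Q^\circ}=\sum_\iota\frac{\mathfrak m_\iota^2}{\iota!}\prod_l(2\mu'_{(l)})^{d_l}.\tag{4}$$
Here $d_l$ is the degree of $\iota$ in cell $l$, and $\mathfrak m_\iota$ is the difference of the joint moments centered at $x^\circ$. Property 4 of Lemma 2 and telescoping give $|\mathfrak m_\iota|\le t^2C^{|\iota|}$.

Moreover, $\mathfrak m_\iota=0$ in each of the following cases.

- Some $d_l$ equals $1$. This is because every $\Lambda_i$ and $\Lambda_i^t$ has mean $x^\circ$.
- No cell of file $j$ has degree at least $4$. This is property 2.
- $|\iota|\le7$. Outside the first two cases, exactly one cell of file $j$ then has degree at least $4$. At most one other cell has positive degree, and that degree is $2$ or $3$. Properties 2 and 3 apply.

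Put $\tilde\mu_l=\mu'_{(l)}/\sqrt\sigma$, so that $\sum_l\tilde\mu_l^2=1$. Every surviving term has $|\iota|\ge8$, so we may factor out $\sigma^4$. Summing over the choice of a cell of file $j$ with degree at least $4$, we bound (4) by
$$t^4\sigma^4J_j\sum_{d\ge4}\frac{(C\mu_j'/\sqrt\sigma)^d}{d!}\prod_l\Big(1+\sum_{d\ge2}\frac{(C\tilde\mu_l)^d}{d!}\Big)\lesssim t^4J_j\mu_j^4\sigma^2 .$$
The null law of a profile is at least $Q^\circ/2$. So the divergences sum to at most $Ct^4KJ_j\mu_j^4\sigma^2$, which is small under (3). ∎

**Proof of the lower bound in Theorem 3.** Suppose first that $K\le m'$, so that $N^*\asymp m$. Take uniform masses and all rates $1/2$, and compare this with the model in which every $\pi_{1k}=1/2+c/\sqrt m$. The Kullback–Leibler divergence between the samples is $O(c^2)$, and the two values of $\theta$ differ by order $c/\sqrt m$.

If $K>m'$, give the profiles independent masses $(x/K,y/K)$ drawn from $\nu_0$ or $\nu_\theta$ of Lemma 3. Conditions B.1 and B.3 hold. We apply Lemma 4 with $h=1$, $\zeta=\theta$ and $Q^\circ=Q$.

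- If $K\ge n'$, take $r=2$. The divergences sum to $O\{\theta^2K(m/K)^2(n/K)^2\}$.
- If $K<n'$, condition both priors on one fixed value of $y$ and take $r=1$. The divergences sum to $O\{\theta^2K(m/K)^2\}$.

Both sums are $O(\theta^2N^*)$. Taking $\theta=c\{1\wedge(N^*)^{-1/2}\}$ completes the proof. ∎

**Proof of Theorem 4.** Choose an integer $h$ with $2hb>1+b$. Give every police cell the masses $x^\circ/K$, so that the police file has the same law under both priors. Give survey cell $k$ the masses $x/K$, where $x_{00}=x_{10}=1/2$ and $x_{01}=x_{11}=z_k$. Conditions B.1–B.3 hold with $\theta=0$.

Take $2h+1$ equally spaced points close to $1/2$, indexed by $i=0,\dots,2h$, and give point $i$ the weight $\binom{2h}i2^{1-2h}$. Draw the $z_k$ independently, from the even points under one prior and from the odd points under the other.

The difference of the two laws is a multiple of a finite difference of order $2h$. It annihilates polynomials of degree below $2h$. It does not annihilate $1/z$, whose derivative of order $2h$ is positive.

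By Lemma 4 with $r=1$, the divergences sum to $O\{K(m/K)^{2h}\}$. This tends to zero because $m/K\le K^{-b/(1+b)}$. Meanwhile
$$\frac1{\pi^*}=1+\frac1K\sum_k\frac1{2z_k}$$
converges in probability to different constants under the two priors, and $q^*=\pi^*/2$. ∎
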